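# The $\epsilon^{-5/2}$ Law for Gaussian Majority Vote Compressed Sensing in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In majority vote compressed sensing (MVCS), $n$ devices project $k$-sparse unit vectors in $\mathbb R^d$ with a shared Gaussian matrix, and a receiver observes one non-coherent vote per row. Hellström et al. stated that $O(kn\log(d)/\epsilon^2)$ votes give the direction of the sum $f$ to within $\epsilon$. We show that their decoder can have an error floor, and we determine what the best decoder can do. Let $f$ be $s$-sparse with $\|f\|\ge\rho n$, and let the signal-to-noise ratio be fixed and known. For $3\le k\le s\le k/\epsilon^2$, $\rho\le1/4$, small $\epsilon$, and $n,d$ above explicit polynomial thresholds, the minimax number of votes is
$$\Theta\!\left(\frac{k^{1/4}s^{3/4}\log d}{\rho^2\,\epsilon^{5/2}}\right).$$
Our decoder, which is not computationally efficient, recovers the norm of $f$ at the same cost. Without receiver noise, and for $k$ above a constant, the exponent $5/2$ persists in large networks for every non-adaptive matrix. With receiver noise, two transmit power levels achieve the exponent $2$.

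## I. Introduction

Over-the-air computation lets many devices transmit at once, so that the wireless channel adds their messages. Its non-coherent variants place the information in signal energy and need no phase synchronization [2]. A particularly simple one is the majority vote [3], in which the receiver records which of two radio resources carries more energy.

Hellström, Jeong, Özgür, Fodor and Fischione [1] combined such votes with 1-bit compressed sensing (1bCS). In their MVCS scheme, the devices vote on Gaussian projections of sparse messages $x_1,\dots,x_n$, and a 1bCS decoder estimates the direction of $f=\sum_i x_i$. Their main theorem states that $O(kn\log(d)/\epsilon^2)$ votes suffice for error $\epsilon$. They suggest that another decoder could reduce $\epsilon^{-2}$ to $\epsilon^{-1}$, and they leave the recovery of $\|f\|$ to future work.

We ask how much any decoder can extract from these votes. The reliability of a vote depends on the individual messages as well as on their sum. Devices whose messages cancel can therefore change the reliability in a way that hides a change in the sum. This effect determines the optimal number of votes.

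Write $s$ for a bound on the sparsity of $f$ and $\rho$ for a lower bound on $\|f\|/n$. At a fixed, known signal-to-noise ratio, our contributions are the following.

- We give a three-device example in which the decoder of [1] converges to the wrong direction. Hence [1, Theorem 3] does not hold as stated.
- We prove a lower bound for all decoders (Theorem 1) and an upper bound (Theorem 2). They match up to constants, at order $k^{1/4}s^{3/4}\log(d)/(\rho^2\epsilon^{5/2})$, in the large-network regime of Corollary 1.
- Our decoder estimates $f$ itself, including its norm, with no change to the transmitters. It uses an exhaustive search.
- For $k\ge3$, $\rho=1/4$ and $d\ge(kn/\epsilon)^2$, the order stated in [1] is achievable if $n\epsilon^2\ge1$. No decoder achieves it if $n\to\infty$ and $n\epsilon^2\to0$ (Corollary 2).
- For $k$ above a constant and large $n$, no non-adaptive matrix improves the exponent $5/2$ in the absence of receiver noise. With noise, a rescaled Gaussian matrix achieves the exponent $2$ (Theorem 3).

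Our lower bounds concern receivers that keep only the votes, as in [1]. Unquantized energies give unbiased linear estimates [6], and the bounds do not apply to them.

## II. Background

### A. 1-bit Compressed Sensing

Plan and Vershynin [4] studied bits whose mean, given a Gaussian row $m$, is an unknown function of $\langle m,f\rangle$ alone. In that model, the average of the rows weighted by their bits converges to a multiple of $f$. The passive algorithm [5], used in [1], soft-thresholds this average and normalizes it. Its threshold tends to zero as the number of rows grows. Norms can be recovered in 1bCS by adding known offsets before quantization [7].

### B. Binary Response Models

The closest earlier results concern bits whose reliability may depend on the whole row. Manski's maximum score estimator [8] has error of order $T^{-1/3}$ from $T$ samples [9]. Horowitz showed that kernel smoothing achieves $T^{-2/5}$ under second-order smoothness, and that this rate is optimal [10], [11]. Feng, Ning and Zhao [12] obtained the sparse analogue, which corresponds to $s\log(d)/\epsilon^{5/2}$ samples.

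We borrow two ideas from this literature: localizing near the decision boundary, and hiding a tilt of the boundary in the noise. Its theorems do not settle our problem. The upper bounds assume smoothness, and the lower bounds are free to choose the noise law. In MVCS, the noise scale is not differentiable and can be nearly zero, and it must be generated by the same $n$ sparse vectors whose sum is sought. In the regime of Corollary 1, the resulting cost is smaller than $s\log(d)/\epsilon^{5/2}$ by a factor $(s/k)^{1/4}$ for constant $\rho$.

Our decoder is a minimum distance estimator in the spirit of Yatracos [13]. It halves its error in stages, as in margin-based learning [14].

### C. Estimation Tools

**Fact 1 (Fano's inequality [15]).** Let $v$ be uniform on a finite set $\mathcal V$, and let the observation have law $P_v$. If $\mathrm{KL}(P_v\|P_0)\le I$ for some $P_0$ and all $v$, every estimate of $v$ errs with probability at least $1-(I+\ln2)/\ln|\mathcal V|$. For $\pm1$ variables with means $\theta$ and $\theta_0$, the divergence is at most $(\theta-\theta_0)^2/(1-\theta_0^2)$.

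**Fact 2 (median of means [16]).** Let $p\le1/2$. From $T\ge C\ln(1/p)$ independent copies of $Z$, the median-of-means estimate is within $C\sqrt{\mathbb E[Z^2]\ln(1/p)/T}$ of $\mathbb EZ$ with probability at least $1-p$.

## III. Majority Votes as Measurements

### A. System Model and Assumptions

Throughout, $\|\cdot\|$ is the Euclidean norm and $m[j]$ is coordinate $j$ of $m$. A *configuration* $X=(x_1,\dots,x_n)$ consists of $k$-sparse unit vectors in $\mathbb R^d$, where $d\ge2$. Put
$$\mu=f/n,\qquad r=\|\mu\|,\qquad u=\mu/r .$$
For $k\le s\le d$ and $0<\rho\le1$, let $\mathcal X$ be the set of configurations with $\|\mu\|_0\le s$ and $r\ge\rho$. Taking $s=kn$ imposes no sparsity condition beyond that of [1].

The measurement matrix has $T$ independent standard Gaussian rows. For a row $m$, device $i$ selects one of two resources according to the sign of $\langle m,x_i\rangle$ and transmits with energy proportional to $|\langle m,x_i\rangle|$. Under the independent Rayleigh fading and power control of [1], the two received energies are independent exponential variables. Their means are proportional to $q/2+\sum_i\max\{\pm\langle m,x_i\rangle,0\}$, where $q\ge0$ is the normalized noise power of [1, Lemma 4].

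The vote $b\in\{\pm1\}$ indicates the larger energy. As computed in [1, Theorem 2],
$$\mathbb E[b\mid m]=\theta_X(m)=\frac{\langle m,\mu\rangle}{F_X(m)},\qquad F_X(m)=Q+\frac1n\sum_{i=1}^n|\langle m,x_i\rangle|,\qquad Q=\frac qn. \tag{1}$$
Votes are independent given the matrix, and each costs two channel uses.

A decoder sees the matrix and the votes, and it knows $n,k,s,\rho,q$. Let $T_{\rm dir}(\epsilon)$ be the least $T$ for which some decoder achieves $\|\hat u-u\|\le\epsilon$ with probability at least $3/4$ for every $X\in\mathcal X$. Define $T_{\rm sum}(\epsilon)$ likewise for $\|\hat f-f\|\le\epsilon\|f\|$. Normalizing $\hat f$ gives
$$T_{\rm dir}(2\epsilon)\le T_{\rm sum}(\epsilon). \tag{2}$$
The positive constants $c,C$ depend only on $q$ and may change between occurrences.

### B. Error Floor of the Passive Algorithm

The proof of [1, Theorem 3] treats (1) as a function of $\langle m,f\rangle$ alone. The denominator prevents this.

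**Proposition 1.** Let $x_1=x_2=e_1$ and $x_3=e_2$. As $T\to\infty$, the output of the passive algorithm converges almost surely to a unit vector different from $u$.

*Proof.* By the law of large numbers and sign symmetry, the limit is proportional to $\mathbb E[bm]=2A_1e_1+A_2e_2$, where
$$A_j=\mathbb E\,\frac{g_j^2}{2g_1+g_2+q},\qquad g_j=|m[j]|.$$
Exchanging $g_1$ and $g_2$ gives
$$2(A_2-A_1)=\mathbb E\,\frac{(g_2^2-g_1^2)(g_2-g_1)}{(2g_1+g_2+q)(g_1+2g_2+q)}>0 .$$
Thus the limit is not proportional to $f=2e_1+e_2$. ∎

## IV. A Lower Bound for Every Decoder

### A. Masking Vectors

Let $t,z,y$ be independent standard Gaussian variables, and fix $\gamma>0$. For a function $g(t,z,y)$, write $\bar g$ for its average over $y$, and define
$$\mathcal Dg=\gamma y\bar g-t(g-\bar g),\qquad\text{so that}\qquad \frac{t+\gamma y}{g}-\frac t{\bar g}=\frac{\mathcal Dg}{g\bar g}.$$
A denominator $g$ with small $\mathcal Dg$ hides the tilt of the numerator from $t$ to $t+\gamma y$. We build one from messages that cancel.

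**Lemma 1.** Let $J\ge2$ be an integer, $W=J^3$, and $\gamma\le cW^{-4}$. There is a list of $K\le12W$ unit vectors $x\in\mathbb R^3$, arranged in antipodal pairs, such that $g(t,z,y)=\frac1K\sum_x|\langle(t,z,y),x\rangle|$ satisfies
$$g\ge c|z|,\qquad \|\mathcal Dg\|_{L^2}\le C\gamma/W .$$
Moreover, $\big\|\mathcal D|t+\gamma y|\big\|_{L^2}\le C\gamma^2$.

*Proof.* For $J\le j\le W$, let $\phi_j=\frac\pi2(j/W)^3$. Then $\phi_J=\frac\pi2W^{-2}$. Set $n_J=W$ and $n_j=\lceil WJ/j^2\rceil$ for $j>J$. These integers sum to at most $3W$. Hence the weights $p_j=n_j/\sum_i n_i$ satisfy
$$p_J\ge\frac13,\qquad p_j\ge\max\Big\{\frac J{3j^2},\frac1{3W}\Big\}.$$

Write $(|t|,|z|)=R(\sin\phi,\cos\phi)$, where $\phi$ is uniform on $(0,\pi/2)$ and independent of $R$. Define
$$\Psi(\phi)=\sum_jp_j\max\{\cos\phi_j,\ \sin\phi_j\cot\phi\}.$$
Then $0\le\Psi\le1/\sin\phi$, and $|\Psi'|\le1/\sin^2\phi$ almost everywhere. Choose $\eta_j$ by
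$$p_J\eta_J=\gamma\Psi(\phi_J),\qquad p_j\eta_j=\gamma\big(\Psi(\phi_j)-\Psi(\phi_{j-1})\big)\quad(j>J).$$
Since $\phi_j-\phi_{j-1}\le3\phi_j/j$ and $\phi_{j-1}\ge\phi_j/8$, we have
$$p_J|\eta_J|\phi_J\le C\gamma,\qquad p_j|\eta_j|\phi_j\le C\gamma/j\quad(j>J). \tag{3}$$
For every $j$, the bounds on $p_j$ and $\gamma$ now give
$$|\eta_j|\le C\gamma W^2(J/j)^2\le\tfrac12W^{-2}(J/j)^2\le\phi_j . \tag{4}$$

Put $\omega_j=\sqrt{1-\eta_j^2}\ge1/2$. The list contains $n_j$ copies of each of the four vectors
$$\pm(\omega_j\cos\phi_j,\ \pm\omega_j\sin\phi_j,\ \eta_j).$$
The identity $|A+B|+|A-B|=2\max\{|A|,|B|\}$ gives $g\ge|z|\sum_jp_j\omega_j\sin\phi_j$. The terms with $j\ge W/2$ show that $g\ge c|z|$.

For $\xi=t\cos\phi_j\pm z\sin\phi_j$, expand
$$|\omega_j\xi+\eta_jy|=|\xi|+\eta_jy\operatorname{sgn}\xi+(\omega_j-1)|\xi|+E_j,\qquad |E_j|\le2|\eta_jy|\,\mathbf 1\{|\xi|\le2|\eta_jy|\}. \tag{5}$$
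The average of $\operatorname{sgn}\xi$ over the two signs is $\operatorname{sgn}(t)\mathbf 1\{\phi>\phi_j\}$ almost surely. Averaging (5) over the list therefore yields
$$g=|t|\Psi(\phi)+\gamma y\operatorname{sgn}(t)\hat\Psi(\phi)+\mathcal R_0+\mathcal R_1 .$$
Here $\hat\Psi=0$ on $(0,\phi_J]$ and $\hat\Psi=\Psi(\phi_j)$ on $(\phi_j,\phi_{j+1}]$. The functions $\mathcal R_0$ and $\mathcal R_1$ are the averages of the last two terms of (5). Because $\mathcal R_0$ does not depend on $y$,
$$\mathcal Dg=\gamma y|t|(\Psi-\hat\Psi)+\gamma y(\mathcal R_0+\bar{\mathcal R}_1)-t(\mathcal R_1-\bar{\mathcal R}_1). \tag{6}$$

We bound the three terms. The quantity $|t||\Psi-\hat\Psi|$ is at most $R$ on $(0,\phi_J]$, which has probability $W^{-2}$. It is at most $CR/j$ on $(\phi_j,\phi_{j+1}]$, which has probability at most $Cj^2/W^3$. So the first term has norm at most $C\gamma/W$. The second has norm at most $C\gamma\max_j|\eta_j|\le C\gamma/W^2$.

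For the third, write $t=\xi\cos\phi_j+\xi'\sin\phi_j$ with $\xi'$ standard Gaussian and independent of $(\xi,y)$. Given $(y,\xi')$, the event in (5) has probability at most $2|\eta_jy|$. On it, (4) gives $|t|\le\phi_j(2|y|+|\xi'|)$. Thus $\|tE_j\|_{L^2}\le C\phi_j|\eta_j|^{3/2}$. By (3) and (4),
$$\|t\mathcal R_1\|_{L^2}\le C\sum_jp_j\phi_j|\eta_j|^{3/2}\le\frac{C\gamma}W\Big(1+\sum_{j>J}\frac J{j^2}\Big)\le\frac{C\gamma}W .$$
Jensen's inequality gives the same bound for $t\bar{\mathcal R}_1$.

Finally, $|t+\gamma y|=|t|+\gamma y\operatorname{sgn}t+E$ with $|E|\le2\gamma|y|\mathbf 1\{|t|\le\gamma|y|\}$. Hence $\mathcal D|t+\gamma y|=\gamma y\bar E-t(E-\bar E)$ has norm at most $C\gamma^2$. ∎

### B. Network Construction

We now divide the network into $L$ groups, each of which hides a tilt in its own coordinates.

**Theorem 1.** Let $k\ge3$ and $\rho\le1/4$. Let $L$ be a positive integer with $kL\le s$ and $L\le c\min\{d/k,\ \rho n,\ \epsilon^{-2}\}$. Then
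$$T_{\rm dir}(\epsilon)\ge c\,\frac{kL\ln(d/(kL))}{\rho^2\epsilon^2}\,\min\Big\{\Big(\frac nL\Big)^2,\ (L\epsilon^2)^{-1/4}\Big\}.$$

*Proof.* Put $\gamma=4\epsilon\sqrt L$. Let $W$ be the largest cube not exceeding $c_1\min\{n/L,\gamma^{-1/4}\}$, for a small constant $c_1$. If the constant in the hypothesis is small enough, then $W\ge8$ and Lemma 1 applies. Also, $W^2$ is within a constant factor of the minimum in the theorem.

*Hypotheses.* Let $s'=(k-2)L$. Among coordinates $8,\dots,d$, take $s'$ disjoint blocks of size $B=\lfloor(d-7)/s'\rfloor$. Consider the vectors $v$ with one entry $1/\sqrt{s'}$ in each block and zeros elsewhere. At most $2^{s'}B^{s'/2}$ of them differ from a given one in fewer than $s'/2$ blocks. Greedy selection therefore gives a set $\mathcal V$ with pairwise distances at least $1$ and
$$\ln|\mathcal V|\ge s'\ln(\sqrt B/2)\ge\max\{4\ln2,\ ckL\ln(d/(kL))\}.$$
Split the blocks into $L$ equal batches and write $v=L^{-1/2}\sum_{i=1}^Lv_i$ accordingly. The $v_i$ are orthonormal and $(k-2)$-sparse.

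*Messages.* Form $L$ groups of $n_0=2\lfloor(n-2)/(2L)\rfloor$ devices. Between $2$ and $2L+1$ devices remain. Give them equally spaced unit vectors in $\operatorname{span}(e_1,e_2)$, which sum to zero.

In group $i$, for each $j=2,\dots,7$, place $\lfloor n_0/(24K)\rfloor$ copies of the list from Lemma 1, written in the basis $(e_1,e_j,v_i)$. There is at least one copy because $c_1$ is small. An even number $n'\ge3n_0/4$ of the group's devices remain. Give them the messages $\pm(e_1+\gamma v_i)/\sqrt{1+\gamma^2}$, with $p=2\lceil\rho n/L\rceil$ more plus signs than minus signs. Since $\rho\le1/4$ and $n/L$ is large, $p\le3n'/4$.

All messages are $k$-sparse unit vectors, and
$$\mu_v=r_1(e_1+4\epsilon v),\qquad r_1=\frac{Lp}{n\sqrt{1+\gamma^2}}\in[\rho,3\rho].$$
These configurations lie in $\mathcal X$, and their directions are more than $2\epsilon$ apart.

*Divergence.* Put $t=m[1]$ and $y_i=\langle m,v_i\rangle$. The denominator in (1) is
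$$F_v=F_*+\frac1L\sum_{i=1}^L\Big(A_0|t+\gamma y_i|+A_1\sum_{j=2}^7g(t,m[j],y_i)\Big),$$
where $A_0=Ln'/(n\sqrt{1+\gamma^2})$ and $c\le A_1\le1$. The term $F_*$ collects $Q$ and the leftover devices. It depends only on $(t,m[2])$, and $\|F_*\|_{L^2}\le CL/n\le C/W$.

Let $\bar F$ be the average of $F_v$ over $y_1,\dots,y_L$, and put $\theta_0=r_1t/\bar F$. This function does not depend on $v$. Jensen's inequality gives $\bar F\ge A_0|t|$, so $|\theta_0|\le p/n'\le3/4$. Direct subtraction gives
$$\theta_v-\theta_0=\frac{r_1}{F_v\bar F}\cdot\frac1L\sum_{i=1}^L\Big(\gamma y_iF_*+A_0\mathcal D|t+\gamma y_i|+A_1\sum_{j=2}^7\mathcal Dg(t,m[j],y_i)\Big).$$

Consider any one of the eight terms in the bracket. Given $m[1],\dots,m[7]$, its $L$ instances are independent and centered. By Lemma 1 and the bound on $F_*$, their average has second moment at most $C\gamma^2/(LW^2)$.

This average involves at most one of $m[2],\dots,m[7]$. Both $F_v$ and $\bar F$ are at least $c\|m'\|$, where $m'\in\mathbb R^5$ consists of five of these coordinates that the average does not involve. The vector $m'$ is independent of the average, and $\mathbb E\|m'\|^{-4}<\infty$. Therefore
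$$\mathbb E(\theta_v-\theta_0)^2\le C\frac{\rho^2\gamma^2}{LW^2}\le C\frac{\rho^2\epsilon^2}{W^2}. \tag{7}$$
An estimate within $\epsilon$ of $u$ identifies $v$. Fact 1 then requires $CT\rho^2\epsilon^2/W^2\ge\frac12\ln|\mathcal V|$, which proves the theorem. ∎

## V. A Matching Decoder

The decoder works in stages, each on fresh votes. The stages take place entirely at the receiver and require no feedback. A stage receives $\delta\in(0,2]$ and an $s$-sparse unit vector $a_0$ with $\|a_0-u\|\le\delta$. It returns a configuration whose direction is within $\delta/2$ of $u$.

Fix the target accuracy $\epsilon\le1/2$. All stages have $\delta\ge c\epsilon$. Put
$$\Lambda=\ln\frac{2d}{\rho\epsilon},\quad \ell=\frac sk,\quad c_0=\frac1{12(1+q)},\quad w_1=\min\{1,\delta^{1/2}\ell^{1/4}\},\quad \Delta=c_*\rho\delta\sqrt{\frac{w_1}\ell}. \tag{8}$$
The constant $c_*\le1/2$ is chosen in Lemma 3. Only the constants in net sizes and numbers of votes depend on it.

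### A. Test Functions

For a unit vector $a$ and $0<w\le1$, let $\Sigma=I-(1-w^2)aa^\top$ and $|x|_w=\sqrt{x^\top\Sigma x}$. Write $\mathbb E_w$ for expectation under $m\sim N(0,\Sigma)$. The density of this law relative to $N(0,I)$ is
$$K_{a,w}(m)=w^{-1}\exp\!\big(-\tfrac12(w^{-2}-1)\langle m,a\rangle^2\big).$$
To cancel the unknown denominator in (1), we multiply this kernel by
$$\varphi(m)=(Q+|\langle m,x\rangle|)(Q+|\langle m,x'\rangle|)\langle m,y\rangle .$$
Let $x,x'$ range over $k$-sparse unit vectors and $w$ over $[c_0\delta,1]$. We use two families.

- $\mathcal G_1$ contains $K_{a_0,w}\varphi$, where $y$ is $a_0$ or a $k$-sparse unit vector. Its tolerance is $\Delta_1=\Delta$.
- $\mathcal G_2$ contains $K_{a,w}\varphi$ and $(K_{a,w}-K_{a_0,w})\varphi$, where $a,y$ are $3s$-sparse unit vectors. Its tolerance is $\Delta_2=\sqrt\ell\,\Delta\le1$.

Differentiating the kernel and using $K_{a,w}\le1/w$ shows that the map from the parameters to $L^2$ is $C\delta^{-4}$-Lipschitz. The $j$-sparse unit vectors have an $\eta$-net of size at most $(3d/\eta)^j$. So the two families have $L^2$-nets of radius $\zeta=\Delta\delta^3$ with log-sizes at most $Ck\Lambda$ and $Cs\Lambda$, respectively.

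The stage uses
$$T_\delta=\Big\lceil\frac{Ck\Lambda}{\Delta^2}\Big\rceil=O\Big(\frac{s\Lambda}{\rho^2\delta^2w_1}\Big) \tag{9}$$
votes to compute a median-of-means estimate $\hat E(\psi)$ of $\mathbb E[b\psi(m)]$ for each net element $\psi$. It returns any $\tilde X\in\mathcal X$ with $\|\tilde u-a_0\|\le\delta$ such that
$$|\hat E(\psi)-\mathbb E[\theta_{\tilde X}\psi]|\le\Delta_j\|\psi\|_{L^2}\qquad\text{for all $\psi$ in the net of $\mathcal G_j$, }j=1,2.$$
If there is none, the decoder fails. Tildes denote the quantities associated with $\tilde X$.

By Fact 2 and a union bound, the true $X$ passes with probability at least $1-e^{-C'k\Lambda}$. The constant $C'$ can be made as large as needed by increasing $C$ in (9). We work on this event. Since $|\theta_X-\theta_{\tilde X}|\le2$, every $\psi\in\mathcal G_j$ then satisfies
$$|\mathbb E[(\theta_X-\theta_{\tilde X})\psi]|\le2\Delta_j\|\psi\|_{L^2}+4\zeta. \tag{10}$$

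From now on, $a$ is the unit vector along $u+\tilde u$. If this sum vanishes, $a$ is a $2$-sparse unit vector orthogonal to $u$. Put $e=(u-\tilde u)/2$, $\alpha=\|e\|$ and $t=\langle m,a\rangle$. Then $e\perp a$ and $\alpha\le\min\{1,\delta\}$. Also $\|a-u\|\le\sqrt2\,\alpha$, so $\|a-a_0\|\le3\delta$. Define
$$N=(\theta_X-\theta_{\tilde X})F\tilde F=\langle m,e\rangle G+\sqrt{1-\alpha^2}\;tH,\qquad G=r\tilde F+\tilde rF,\quad H=r\tilde F-\tilde rF. \tag{11}$$
Finally, let $\sigma_w=\mathbb E_wF=Q+\frac\kappa n\sum_i|x_i|_w$, where $\kappa=\sqrt{2/\pi}$, and define $\tilde\sigma_w$ likewise.

**Lemma 2.** For $w\in[c_0\delta,1]$,
$$|\mathbb E_w[N\langle m,y\rangle]|\le C\sigma_w\tilde\sigma_w|y|_w\frac{\sqrt\ell\,\Delta}{\sqrt w}\qquad\text{if $y$ is $3s$-sparse}, \tag{12}$$
$$|\mathbb E_w[N\langle m,y\rangle]|\le C\sigma_w\tilde\sigma_w|y|_w\frac{\Delta}{\sqrt w}\Big(1+\frac{\sqrt\ell\,\delta}w\Big)\qquad\text{if $y$ is $k$-sparse or $y=a$}. \tag{13}$$

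*Proof.* We may assume $\|y\|=1$. Let $V=(Q+|x|_w)(Q+|x'|_w)|y|_w$. Since $K_{a,w}^2\le K_{a,w}/w$, Hölder's inequality gives $\|K_{a,w}\varphi\|_{L^2}\le CV/\sqrt w$.

Let $a'$ move at unit speed along a shortest arc from $a$ to $a_0$. Replacing $a$ by $a'$ changes $\Sigma^{1/2}=I-(1-w)aa^\top$ by at most $6\delta\le Cw$ in operator norm. As $|x|_w\ge w\|x\|$, this increases $V$ by at most a constant factor. Moreover,
$$|\dot K_{a',w}|\le w^{-2}|\langle m,a'\rangle\langle m,\dot a'\rangle|\,K_{a',w}.$$
Under the law with density $K_{a',w}$, these two linear forms have standard deviations $w$ and $1$. The same Hölder bound, integrated along the arc, gives
$$\|K_{a_0,w}\varphi\|_{L^2}\le CV/\sqrt w,\qquad\|(K_{a,w}-K_{a_0,w})\varphi\|_{L^2}\le C\delta V/w^{3/2}.$$

Since $V\ge w^3$, we have $\zeta\le C\Delta V$, so the last term of (10) can be absorbed. Apply (10) with $x=x_i$ and $x'=\tilde x_j$, and average over $i,j$. The average of $\varphi$ is $F\tilde F\langle m,y\rangle$, and that of $V$ is at most $C\sigma_w\tilde\sigma_w|y|_w$.

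The test $K_{a,w}\varphi\in\mathcal G_2$ gives (12). Splitting it as $K_{a_0,w}\varphi+(K_{a,w}-K_{a_0,w})\varphi$ gives (13) for $k$-sparse $y$ and for $y=a_0$. For $y=a$, write $a=a_0+(a-a_0)$ and use (12) on the second part. The claim follows because $|a|_w=w$, $|a_0|_w\le Cw$ and $|a-a_0|_w\le3\delta$. ∎

### B. Direction Recovery

At each width $w$, the tests measure the error $e$ plus a bias. The bias is a combination of projected $k$-sparse messages, to which the sharper bound (13) applies. We exploit this by comparing adjacent widths.

**Lemma 3.** If $c_*$ is small enough, then $\|\tilde u-u\|\le\delta/2$.

*Proof.* Suppose that $\alpha>\delta/4$. Let $\tau_w=\min\{\sigma_w,\tilde\sigma_w\}$. This function is continuous and nondecreasing, $\tau_w/w$ is nonincreasing, and $\kappa w\le\tau_w\le1+q$. The quantity $\Gamma_w=\mathbb E_wG=r\tilde\sigma_w+\tilde r\sigma_w$ satisfies
$$\Gamma_w\ge(r+\tilde r)\tau_w,\qquad\Gamma_w\ge\rho\,\sigma_w\tilde\sigma_w/\tau_w. \tag{14}$$

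Conditioning on $\langle m,x\rangle$ gives the Gaussian identity
$$\mathbb E_w\big[mm^\top|\langle m,x\rangle|\big]=\kappa\Big(|x|_w\Sigma+\frac{\Sigma xx^\top\Sigma}{|x|_w}\Big). \tag{15}$$
Let $\Pi$ be the projection onto $a^\perp$, and put $p_w(x)=\Pi x/|x|_w$, so that $\|p_w(x)\|\le1$. By (15),
$$\begin{aligned}
\mathbb E_w\big[\Pi m\,\langle m,e\rangle|\langle m,x\rangle|\big]&=\kappa|x|_w\,e+\kappa\langle x,e\rangle p_w(x),\\
\mathbb E_w\big[\Pi m\;t\,|\langle m,x\rangle|\big]&=\kappa w^2\langle x,a\rangle p_w(x).
\end{aligned} \tag{16}$$
Combining (11) and (16), we obtain
$$\nu_w:=\Gamma_w^{-1}\,\mathbb E_w[N\,\Pi m]=e+\beta_w,$$
where $\beta_w$ is a linear combination of the vectors $p_w(x)$ over the messages $x$ of $X$ and $\tilde X$.

The coefficients arising from $G$ have absolute sum at most $\alpha$, because $|\langle x,e\rangle|\le\alpha|x|_w$. These terms contribute nonnegatively to $\langle\beta_w,e\rangle$. The coefficients arising from $H$ have absolute sum at most $w^2/\tau_w$, by (14). Consequently,
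$$\langle\nu_w,e\rangle\ge\alpha^2-\alpha w^2/\tau_w .$$

By continuity, choose $w_0\in(0,1)$ with $w_0^2/\tau_{w_0}=\alpha/(2(1+q))$. The bounds on $\tau_w$ give $c_0\delta\le w_0\le\sqrt{\alpha/2}\le w_1$. At this width,
$$\|\nu_{w_0}\|\ge\alpha/2>\delta/8. \tag{17}$$

We now bound $\|\nu_{w_0}\|$ from above. Since $w^2/\tau_w$ is increasing, the absolute sum of the coefficients of $\beta_w$ is at most $Cw^2/\tau_w$ for $w\ge w_0$. For a message $x$, write $\Pi x=x-\langle x,a\rangle a$ and note that $w|\langle x,a\rangle|\le|x|_w$. Applying (13) to $x$ and to $a$, and then (14), gives
$$|\langle\nu_w,p_w(x)\rangle|\le\frac{C\tau_w\Delta}{\rho\sqrt w}\Big(1+\frac{\sqrt\ell\,\delta}w\Big).$$

Let $w,w'\in[w_0,w_1]$ be within a factor $2$ of each other. Then $\tau_w\le2\tau_{w'}$, and $p_{w'}(x)$ equals $p_w(x)$ times a positive scalar at most $2$. Hence
$$|\langle\nu_w,\beta_{w'}\rangle|\le\frac{C\Delta}\rho\big(w^{3/2}+\sqrt\ell\,\delta\,w^{1/2}\big)\le Cc_*\delta^2\sqrt{w/w_1}. \tag{18}$$
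The last step uses (8), with $w_1\le1$ and $w_1^2\le\sqrt\ell\,\delta$.

Because $\nu_w-\nu_{w'}=\beta_w-\beta_{w'}$, four applications of (18) give
$$\|\nu_w-\nu_{w'}\|^2=\langle\nu_w-\nu_{w'},\beta_w-\beta_{w'}\rangle\le Cc_*\delta^2\sqrt{w/w_1}.$$
At the largest width, we use (12) with $y=e$, together with (14) and (18):
$$\|\nu_{w_1}\|^2=\langle\nu_{w_1},e\rangle+\langle\nu_{w_1},\beta_{w_1}\rangle\le\frac{C\alpha\sqrt\ell\,\Delta}{\rho\sqrt{w_1}}+Cc_*\delta^2\le Cc_*\delta^2 .$$
Descend through $w_1,w_1/2,w_1/4,\dots$, with a last step to $w_0$. The triangle inequality yields
$$\|\nu_{w_0}\|\le C\sqrt{c_*}\,\delta\sum_{j\ge0}2^{-j/4}.$$
For small $c_*$, this contradicts (17). ∎

### C. Norm Recovery

All messages have unit norm, so $\mathbb EF=Q+\kappa$ for every configuration. This known value fixes the scale of the ratio in (1).

**Lemma 4.** If $\delta\le1$, then $|r-\tilde r|\le C\delta(r+\tilde r)$.

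*Proof.* Let $A(w)=w^{-2}\mathbb E_w[t^2H]$. By (15),
$$w^{-2}\,\mathbb E_w\big[t^2|\langle m,x\rangle|\big]=\kappa\Big(|x|_w+\frac{w^2\langle x,a\rangle^2}{|x|_w}\Big)=\kappa\frac{d}{dw}\big(w|x|_w\big).$$
For a unit vector $x$, this expression integrates to $\kappa$ over $(0,1)$, and its derivative lies in $[0,3]$. Therefore
$$\int_0^1A(w)\,dw=(r-\tilde r)(Q+\kappa),\qquad|A'|\le3(r+\tilde r).$$

Multiply (11) by $t$ and take $\mathbb E_w$. By (16), $|\mathbb E_w[t\langle m,e\rangle G]|\le w^2\alpha(r+\tilde r)$. Lemma 3 gives $\alpha\le\delta/4\le1/4$. For $w\ge\sqrt\delta$, (13) with $y=a$ then gives
$$|A(w)|\le C\big(\Delta w^{-3/2}+\sqrt\ell\,\Delta\delta\,w^{-5/2}+\delta(r+\tilde r)\big).$$
For $w<\sqrt\delta$, use $|A(w)|\le|A(\sqrt\delta)|+3(r+\tilde r)\sqrt\delta$. Integrating,
$$|r-\tilde r|\le C\big(\Delta\delta^{-1/4}+\sqrt\ell\,\Delta\,\delta^{1/4}+\delta(r+\tilde r)\big).$$
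By (8), $\Delta\le\rho\delta^{5/4}$ and $\sqrt\ell\,\Delta\le\rho\delta$. Since $\rho\le r$, the claim follows. ∎

**Theorem 2.** Let $n\ge1$, $1\le k\le s\le d$, $0<\rho\le1$ and $0<\epsilon\le1/2$. There is a decoder that uses
$$T\le\frac{C\Lambda}{\rho^2}\Big(\frac s{\epsilon^2}+\frac{k^{1/4}s^{3/4}}{\epsilon^{5/2}}\Big),\qquad\Lambda=\ln\frac{2d}{\rho\epsilon},$$
votes and, for each $X\in\mathcal X$, achieves $\|\hat f-f\|\le\epsilon\|f\|$ with probability at least $1-e^{-k\Lambda}\ge3/4$.

*Proof.* Start with $a_0=e_1$ and $\delta=2$. After each stage, replace $a_0$ by $\tilde u$ and halve $\delta$. Lemma 3 maintains $\|a_0-u\|\le\delta$. Stop after the first stage with $\delta\le c'\epsilon$, and output $\hat f=n\tilde\mu$. If the constant $c'$ is small, Lemmas 3 and 4 give
$$\|\tilde\mu-\mu\|\le|\tilde r-r|+r\|\tilde u-u\|\le\epsilon r .$$
The stage costs (9) grow geometrically, so their sum has the order of the last one. A union bound over the $O(\Lambda)$ stages gives the probability. ∎

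## VI. The Optimal Number of Votes

### A. Gaussian Matrices

Combining the two bounds gives our main result.

**Corollary 1.** Let $3\le k\le s\le k/\epsilon^2$, $\rho\le1/4$ and $\epsilon\le c$. Suppose that
$$n\ge C\,\frac sk\max\{\rho^{-1},\epsilon^{-1/4}\},\qquad d\ge\Big(\frac s{\rho\epsilon}\Big)^2 .$$
Then both $T_{\rm dir}(\epsilon)$ and $T_{\rm sum}(\epsilon)$ are
$$\Theta\!\left(\frac{k^{1/4}s^{3/4}\ln d}{\rho^2\,\epsilon^{5/2}}\right).$$

*Proof.* Take $L=\lceil c's/k\rceil$ for a small constant $c'$. Theorem 1 applies at accuracies $\epsilon$ and $2\epsilon$. We have $(n/L)^2\ge\epsilon^{-1/2}\ge(L\epsilon^2)^{-1/4}$ and $\ln(d/(kL))\ge\frac12\ln d$, which gives the lower bound. In Theorem 2, $\Lambda\le C\ln d$, and the second term dominates because $s\epsilon^2\le k$. Inequality (2) transfers the bounds between the two tasks. ∎

The next corollary makes no sparsity assumption on the sum.

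**Corollary 2.** Let $k\ge3$, $s=kn$, $\rho=1/4$, $n\ge C$, $\epsilon\le1/2$ and $d\ge(kn/\epsilon)^2$. Put $T_0=kn\ln(d)/\epsilon^2$. If $n\epsilon^2\ge1$, then $T_{\rm dir}(\epsilon)\le CT_0$. If $n\epsilon^2\le1$, then
$$c\min\{n,(n\epsilon^2)^{-1/7}\}\le\frac{T_{\rm dir}(\epsilon)}{T_0}\le C(n\epsilon^2)^{-1/4}.$$

*Proof.* The upper bounds follow from Theorem 2 and (2). For the lower bound, let $h=\min\{n,(n\epsilon^2)^{-1/7}\}$ and apply Theorem 1 with $L=\lceil c'n/h\rceil$, for a small constant $c'$. Then $(n/L)^2\ge ch^2$. Since $n\epsilon^2\le h^{-7}$, we also have $(L\epsilon^2)^{-1/4}\ge ch^2$. Hence $T_{\rm dir}(\epsilon)\ge chT_0$. ∎

**Remark 1.** The bound in [1] suppresses a factor $\lambda^{-2}$, where $\lambda=\mathbb E[b\langle m,f\rangle]$. That factor cannot account for Corollary 2. By the Cauchy–Schwarz inequality, even the normalized correlation satisfies
$$\mathbb E[b\langle m,u\rangle]=r\,\mathbb E[\langle m,u\rangle^2/F]\ge r\kappa^2/(Q+\kappa)\ge c$$
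when $r\ge1/4$. Corollary 1 also rules out the $\epsilon^{-1}$ rate suggested in [1, Remark 1].

### B. Other Matrices

We finally let the designer choose the matrix, independently of the messages and votes. The modulation and the vote are unchanged.

**Theorem 3.**

1. Let $q=0$, $k\ge C$, $\rho\le1/4$, $n\ge C/\rho$ and $\epsilon\le c$. Any matrix and decoder that achieve $\|\hat u-u\|\le\epsilon$ with probability $3/4$ for every $X\in\mathcal X$ use at least $ck\rho^{-2}\epsilon^{-2}\min\{n^2,\epsilon^{-1/2}\}$ votes.
2. Let $0<q\le n$ and $\epsilon\le1/2$. Scale half the rows of a Gaussian matrix by $q/n$ and the other half by $q/(2n)$. Then $Cs\Lambda/(\rho\epsilon)^2$ votes suffice for $\|\hat f-f\|\le\epsilon\|f\|$ with probability $3/4$, for every $X\in\mathcal X$.

*Proof.* For part 1, use the construction of Theorem 1 with $L=1$. Let $\mathcal V$ be a set of at least $e^{ck}$ unit vectors on coordinates $8,\dots,k$ with pairwise distances at least $1$. Normalized sign vectors from a binary code of relative distance $1/4$ provide such a set.

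Apply a uniformly random orthogonal map $U$ of the first $k$ coordinates to all messages, and reveal $U$ to the decoder. The configuration remains in $\mathcal X$. Rows that vanish on these coordinates carry no information.

Since $q=0$, positive scaling of a row does not change (1). We may therefore restrict each remaining row $m$ to the first $k$ coordinates and give it an independent $\chi_k$-distributed length. Each $U^\top m$ is then standard Gaussian, so (7) bounds its expected divergence. The divergences add because the votes are conditionally independent. Fact 1 gives the claim.

For part 2, the two halves follow (1) in terms of the unscaled rows, with $Q=1$ and $Q=2$. The scaling does not increase transmit power. In each half, use the tests $\varphi$ with $k$-sparse unit vectors $x,x'$ and $2s$-sparse unit vectors $y$. Take both the tolerance and the net radius to be $c'\rho\epsilon$, and return any $\tilde X\in\mathcal X$ that passes in both halves.

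By Fact 2, the true configuration passes with probability at least $3/4$ for the stated number of votes. Let $N_Q=\langle m,\mu\rangle\tilde F-\langle m,\tilde\mu\rangle F$ at noise level $Q$. Arguing as in (10) and averaging over the messages gives
$$|\mathbb E[N_Q\langle m,y\rangle]|\le Cc'\rho\epsilon,\qquad Q=1,2.$$
The unknown parts of the denominators cancel in the difference, since $N_2-N_1=\langle m,\mu-\tilde\mu\rangle$. Taking $y$ along $\mu-\tilde\mu$ gives $\|\mu-\tilde\mu\|\le2Cc'\rho\epsilon\le\epsilon r$ for small $c'$. ∎

## VII. Conclusion

In the large-network regime of Corollary 1, we determined up to constants how many Gaussian majority votes are needed to recover a sum of sparse unit vectors. The cost grows as $\epsilon^{-5/2}$, because messages that cancel in the sum can hide a change in its direction. Recovering the norm adds at most a constant factor. When the receiver noise is positive and known, transmitting at two reduced power levels achieves the exponent $2$.

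Two questions remain open. Our decoders search over all configurations, and we do not know a polynomial-time decoder that attains Theorem 2. Also, for $s=kn$ and $n\epsilon^2\to0$, the upper and lower bounds of Corollary 2 do not match.
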